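# Safe Circumnavigation of a Hostile Target That Delays Its Echo: An Exact Speed Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that circles a hostile target using range measurements depends on a signal that the target can tamper with. This paper determines how far safe circumnavigation extends to a target that can move at up to $\nu\in(0,1)$ times the robot's speed and can lengthen, but never shorten, the measured range. The robot is a planar constant-speed unicycle with exact odometry and unrestricted turn rate, and it knows the target's initial position. A deterministic controller must keep a distance $r_s$ from every such target. It must also converge to a circle of radius $r_d$ if the target stays still and does not tamper. We prove that, from any initial pose outside the safety circle, this is possible if and only if
$$r_s/r_d\le 2\sqrt{1-\nu^2}-2\nu\cos^{-1}\nu-1 .$$
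The right side vanishes at $\nu_*\approx0.360$. From this speed on, every safe controller must retreat to infinity, even from a target that never moves. Below it, the approach from a range $r_0$ requires a line-of-sight rotation of order $\ln(r_0/r_d)$, with a coefficient of order $1/(\nu_*-\nu)$ near the threshold.

## I. Introduction

Unmanned vehicles are often asked to watch an adversary from a standoff distance, in places where a range sensor is the only dependable source of information. The adversary, however, takes part in every range measurement. If it can mask its natural echo and retransmit the signal late, it appears farther away than it is. This is the dangerous direction for safety, because the target can close in while the readings suggest that nothing has changed.

Range-based circumnavigation has been studied for stationary targets [1], slowly drifting targets [2] and maneuvering targets [3]. Bhati, Vaishnavi and Jain [4] added the requirement that a unicycle never enter a safety circle around a hostile target. They met it with a barrier Lyapunov function and straight motion inside an auxiliary circle. Singh and Jain [5] removed the range-rate measurement and obtained safety for all initial headings. Singh *et al.* [6] treated robot teams with higher-order control barrier functions. The guarantees in [4]–[6] concern a stationary target whose range is measured correctly.

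Measurements that an adversary can only enlarge are familiar from distance bounding [7] and verifiable multilateration [8]. Moving verifiers are considered in [9], [10], and attacks that draw a camera-based tracking drone toward its target are demonstrated in [11]. To our knowledge, it has not been determined when a single robot can safely circle a moving target that enlarges its range. Our analysis borrows three general ideas: attacks that reproduce a nominal output [12], set-membership estimation [13], and safety filters built on a backup maneuver [14]. The worst target first turns with the robot and then makes a straight dash, which recalls the classical lady-in-the-lake game [15].

*Main Features and Contributions:* We keep the convergence objective of [4] for a stationary, truthful target, and require safety against all speed-limited targets that delay their echo. Under the model of Section II, we obtain three results.

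1. We prove a lower bound on the long-run standoff distance of every safe deterministic controller, whatever its memory and the shape of its path (Theorem 1).
2. We construct a controller that attains the bound from every initial pose outside the safety circle (Theorem 2). In particular, no patrol pattern improves on the circle.
3. We show that the line of sight must rotate through an angle that grows logarithmically with the initial range, and that such an angle suffices (Theorem 3).

*Preliminaries:* We identify the plane with $\mathbb C$ and write $\langle u,v\rangle=\operatorname{Re}(\bar uv)$. For $\nu\in(0,1)$, let
$$\beta=\sin^{-1}\nu,\qquad c=\cos\beta,\qquad \tau=\pi-2\beta,\qquad \Phi=\Phi(\nu)=2c-1-\nu\tau. \tag{1}$$
We have $\Phi(0)=1$, $\Phi'(\nu)=-2\cos^{-1}\nu<0$ and $\Phi(1/2)<0$. Hence $\Phi$ has a unique zero $\nu_*<1/2$. For $\nu\le\nu_*$ we have $\beta<\pi/6$ and $2<\tau<\pi$, and we set
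$$a=\frac{\Phi}{1-\nu},\qquad \mu=1-ac .$$
Since $\Phi''=2/c\le4$ on $[0,1/2]$, Taylor's formula gives $\Phi\le1-\pi\nu+2\nu^2\le(1-\nu)(1-2\nu)$. Therefore
$$0\le a\le1-2\nu,\qquad \mu\ge2\nu. \tag{2}$$

## II. System Description and Problem Formulation

### A. System Description

We scale time so that the robot has unit speed. Its position $z$ and heading $\psi$ obey
$$\dot z=e^{i\psi},\qquad \dot\psi=\Omega,$$
where the turn rate $\Omega$ is the control. The target's position is $H(t)$, and we place the origin at $H(0)$.

Write $z=re^{i\varphi}$ with $\varphi$ continuous. The *line of sight* (LoS) always refers to the origin. The bearing angle of [4] is $\theta=\psi-\varphi-\pi$, and we call $\xi=\pi/2-\theta$ the *pitch*. Then
$$\dot r=-\sin\xi,\qquad \dot\varphi=-\frac{\cos\xi}{r},\qquad \dot\xi=-\Omega-\frac{\cos\xi}{r}. \tag{3}$$
Note that $r$ is the distance to the target's initial position. The true range is $|z-H|$.

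**Assumption 1.** (i) The robot knows $z(0)$, $\psi(0)$ and a number $\nu\in(0,1)$. (ii) The motion $H$ is $\nu$-Lipschitz, with $H(0)=0$. (iii) The only measurement of the target is a continuous *reading* $y$ with $y(t)\ge|z(t)-H(t)|$.

A *controller* is a deterministic causal map from the reading to a locally integrable turn rate. It may depend on the initial pose, so it can compute $z$ and $\psi$ by integration. It may also store all past readings and differentiate them. This covers a range-rate derived from the range signal, as in the experiments of [4].

### B. Problem Formulation

Fix a safety radius $r_s>0$ and a desired radius $r_d>r_s$. A controller is *safe* if $|z-H|\ge r_s$ on every interval $[0,t_1]$ on which Assumption 1 holds. A *passive run* is a closed-loop solution on $[0,\infty)$ with $H\equiv0$ and $y=r$.

**Problem 1.** Given an initial pose with $r(0)>r_s$, find a safe controller that has a unique passive run, along which $r(t)\to r_d$ and $\theta(t)\to\pi/2$.

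The robot may therefore abandon the mission if the target moves or lies, but it must remain safe while doing so.

**Remark 1.** The guarantee of [4] depends on truthful readings. For the radii used there and a barrier parameter in the permitted interval $(0.5,0.56)$, the certified initial set contains the state with range $r_d$ and bearing $\pi/6$. Suppose that a motionless target in this position holds the reading at $r_d$. The controller of [4] then commands $\Omega=-1/r_d$. The resulting circle passes through the target, and the true range falls monotonically from $r_d$ to $0$. Delay alone thus causes a collision.

## III. Hidden Target Motions and the Lower Bound

**Theorem 1.** *Under Assumption 1, every passive run of every safe controller has the following properties.*

*(a) If $\nu<\nu_*$, then $\liminf_{t\to\infty}r(t)\ge r_s/\Phi(\nu)$.*

*(b) If $\nu=\nu_*$, then $r(t)\to\infty$.*

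*(c) If $\nu>\nu_*$, then $\liminf_{t\to\infty}r(t)/t>0$.*

The proof uses target motions that leave the readings unchanged. We construct these first.

### A. Construction of Hidden Motions

Fix a passive run $z$. Call a $\nu$-Lipschitz motion $H$ on $[0,t_1]$ *hidden* if $H(0)=0$ and $|z(t)-H(t)|\le r(t)$ throughout. Such a target can produce the reading $y=r$, and the robot then repeats its passive run. For a safe controller,
$$|z(t_1)-H(t_1)|\ge r_s\quad\text{for every hidden motion on }[0,t_1]. \tag{4}$$
Taking $H\equiv0$ shows that $r\ge r_s$.

Let $\mathcal D_\varphi$ be the closed unit disc centered at $e^{i\varphi}$. The triangle inequality gives
$$0\le S\le r,\quad H\in S\mathcal D_\varphi\quad\Longrightarrow\quad|re^{i\varphi}-H|\le r. \tag{5}$$

For $\nu\le\nu_*$, define $h:\mathbb R\to\mathbb C$ by $h(-\varphi)=\overline{h(\varphi)}$ and
$$h(\varphi)=\begin{cases}\mu+i\nu\varphi, & 0\le\varphi\le a,\\ 1-(\Phi+\nu\varphi)e^{-i\beta}, & a\le\varphi\le\tau,\\ e^{i\varphi}\bigl(1-e^{ig(\varphi)}\bigr), & \varphi\ge\tau.\end{cases}$$
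Here $g$ solves $g'=\cos g-1$ with $g(\tau)=\beta$, so $0<g\le\beta$. The first two pieces are straight, and the third is a tractrix of the unit circle. Let $\triangle$ be the convex hull of $1$, $h(a)$ and $h(-a)$.

**Lemma 1.** *Let $0<\nu\le\nu_*$. The map $h$ is $\nu$-Lipschitz, and $h(\varphi)\in\mathcal D_\varphi$ for all $\varphi$. Every point of $\triangle$ is within distance $a$ of $1$. If $|\varphi|\le a$, then $h(\varphi)\in\triangle\subset\mathcal D_\varphi$.*

*Proof.* Since $\Phi+\nu a=a$, the first two formulas both give $h(a)=1-ae^{-i\beta}$. This also proves the distance claim, and the first formula shows that $h([-a,a])$ is an edge of $\triangle$. Since $\Phi+\nu\tau=2c-1$ and $e^{i\tau}=-e^{-2i\beta}$, the last two formulas both give $h(\tau)=e^{-i\beta}-e^{-2i\beta}$.

On the first two pieces, $|h'|=\nu$. On the third, $h'=e^{i(\varphi+g)}\sin g$ and $|h-e^{i\varphi}|=1$. Thus $h$ is $\nu$-Lipschitz, and $h(\varphi)\in\mathcal D_\varphi$ for $\varphi\ge\tau$.

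On the second piece, $(e^{i\varphi}-h)e^{i\beta}=X+iY$ with
$$X=\cos(\varphi+\beta)-c+\Phi+\nu\varphi,\qquad Y=\sin(\varphi+\beta)-\nu\ge0 .$$
Since $X'=-Y$ and $Y'=\cos(\varphi+\beta)$,
$$(X^2+Y^2)'=2Y(c-\Phi-\nu\varphi)\ge2Y(1-c)\ge0 .$$
Hence $|e^{i\varphi}-h|$ is at most its value at $\tau$, which is $1$. Negative $\varphi$ follows by conjugation.

It remains to show that the vertices of $\triangle$ lie in $\mathcal D_\varphi$ when $|\varphi|\le a$. First, $|1-e^{i\varphi}|\le a\le1$. Next, $|h(a)|^2=2\mu-1+a^2$ gives
$$|h(\pm a)-e^{i\varphi}|^2=a^2+2\mu(1-\cos\varphi)\mp2\nu a\sin\varphi\le a^2(1+\mu+2\nu).$$
Put $b=1-a$. By (2), $2\nu\le b$. Also $\mu=b+a(1-c)\le b+\nu^2\le b+b^2$. The right side above is therefore at most $(1-b)^2(1+b)^2\le1$. ∎

**Lemma 2.** *Let $0<\nu\le\nu_*$, $0<S<D$ and $T=2SD/[\nu(D-S)]$. Suppose that $r\ge D$ on $[t_0,t_1]$, where $t_1\ge t_0+T$. Then there is a hidden motion with $H(t)=Sh(\varphi(t))$ on $[t_0+T,t_1]$. This holds for any choice of the reference direction and the continuous branch of $\varphi$.*

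*Proof.* Keep $H=0$ until $t_0$, and then set $H(t)=S\min\{1,(t-t_0)/T\}\,h(\varphi(t))$. Lemma 1 and (5) give $|z-H|\le r$. Since $|h|\le2$ and $|\dot\varphi|\le1/D$, the speed of $H$ is at most $2S/T+\nu S/D=\nu$. ∎

### B. Proof of Theorem 1

*Parts (a) and (b).* Suppose that $m=\liminf r$ is finite. It suffices to show that $r_s\le m\Phi$.

Fix $0<S<D<m$ and $\varepsilon>0$. Choose $t_0$ such that $r\ge D$ on $[t_0,\infty)$. Then choose $t_1\ge t_0+T+D$ with $r(t_1)\le m+\varepsilon$, and rotate the coordinates so that $\varphi(t_1)=0$.

Let $t_2$ be the last time in $[t_0+T,t_1]$ at which $|\varphi|\ge a$, or $t_2=t_0+T$ if there is none. In both cases, $|\varphi|\le a$ on $[t_2,t_1]$ and $t_1-t_2\ge aD$.

The target follows Lemma 2 until $t_2$, so $H(t_2)\in S\triangle$. It then moves straight toward the point $S$ at speed $\nu$, stopping if it arrives. It stays in $S\triangle$, so it is hidden by Lemma 1 and (5). At time $t_1$, its distance from the point $S$ is at most $Sa-\nu aS=S\Phi$. Since $z(t_1)=r(t_1)$, inequality (4) yields
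$$r_s\le(m+\varepsilon-S)+S\Phi .$$
Letting $S\to m$ and $\varepsilon\to0$ gives $r_s\le m\Phi$.

*Part (c).* Use the map $h$ and Lemma 2 for the speed $\nu_*$, for which $h(0)=1$. Put $q=1+(\nu-\nu_*)/2$. Suppose that $r\ge D$ on $[t_0,\infty)$, and take $S=D/\sqrt q$. We claim that $r(t_1)>qS$ for every $t_1\ge t_0+T+D$.

Suppose instead that $r(t_1)\le qS$. Normalize $\varphi(t_1)=0$ and define $t_2$ as above, with $1/2$ in place of $a$. Then
$$t_1-t_2\ge\frac D2,\qquad|H(t_2)-S|\le\frac{S\nu_*}2,\qquad|z(t_1)-S|\le\frac{S(\nu-\nu_*)}2 .$$
The target can therefore reach $z(t_1)$ by time $t_1$ along a segment. This segment lies within $S/2$ of the point $S$, and hence in $S\mathcal D_\varphi$ for all $|\varphi|\le1/2$. The motion is hidden, which contradicts (4).

Thus a lower bound $D$ on the range improves to $\sqrt q\,D$ after a further time $CD$, where $C$ depends only on $\nu$. Starting from $D=r_s$ and $t_0=0$, we obtain $r\ge q^{k/2}r_s$ for all $t\ge Cq^{k/2}r_s/(\sqrt q-1)$ and all integers $k\ge0$. This proves (c). ∎

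**Remark 2.** The proof uses only $|\dot z|\le1$. Theorem 1 therefore also holds for robots that can stop, reverse or move sideways.

## IV. Control Design and Safety Analysis

**Theorem 2.** *Under Assumption 1, and for every initial pose with $r(0)>r_s$, Problem 1 has a solution if and only if*
$$r_s\le r_d\,\Phi(\nu). \tag{6}$$

Necessity follows from Theorem 1. In the rest of this section we assume (6), so $\Phi>0$ and $\nu<\nu_*$. We first build a barrier from the past readings, and then a nominal path that keeps this barrier above $r_s$.

### A. A Barrier Based on Past Readings

Assumption 1 gives $|H(t)|\le\nu t$ and $|H(t)-z(s)|\le y(s)+\nu(t-s)$ for $s\le t$. For every unit vector $n$, it follows that $\langle n,H(t)\rangle\le U(t,n)$, where
$$U(t,n)=\min\Bigl\{\nu t,\ \min_{0\le s\le t}\bigl[\langle n,z(s)\rangle+y(s)+\nu(t-s)\bigr]\Bigr\}.$$
Define
$$B(t)=\max\bigl\{\langle n,z(t)\rangle-U(t,n)\ :\ |n|=1,\ \langle n,e^{i\psi(t)}\rangle\ge\nu\bigr\}. \tag{7}$$
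The robot can compute $B$. It is continuous, since the extrema can be taken over fixed compact sets of values of $s/t$ and $ne^{-i\psi}$.

**Lemma 3.** *We have $|z(t)-H(t)|\ge B(t)$ at all times. If $\Omega=0$ after $t_1$, then $|z(t)-H(t)|\ge B(t_1)$ for all $t\ge t_1$.*

*Proof.* If $n$ attains the maximum in (7) at a time $t_1$, then $\langle n,z(t_1)-H(t_1)\rangle\ge B(t_1)$. This proves the first claim. During straight motion after $t_1$, we have $\langle n,\dot z\rangle\ge\nu\ge\langle n,\dot H\rangle$ almost everywhere. Hence $\langle n,z-H\rangle$ does not decrease. ∎

As in [4], safety is thus certified by the clearance of a straight path. The next lemma bounds $B$ when the readings are those of a passive run.

**Lemma 4.** *Suppose that $y=r$ and $|\xi|<\pi/2$ on $[t_0,t]$, and that $\nu t_0\le(1-c)r(t_0)$. Put $p=\max\{\xi(t),0\}$. There is $s\in[t_0,t]$ with $0\le\varphi(s)-\varphi(t)\le\tau$ such that*
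$$B(t)\ge r(t)\cos(\beta+p)-(1-c)r(s)-\nu(t-s). \tag{8}$$
*If, in addition, $|\tan\xi|\le\varepsilon\le1/10$ on $[s,t]$, then*
$$B(t)\ge r(t)(\Phi-5\varepsilon). \tag{9}$$

*Proof.* Take $n=e^{i(\varphi(t)-\beta-p)}$. Since $0\le p-\xi(t)<\pi/2$ and $\beta<\pi/6$,
$$\langle n,e^{i\psi(t)}\rangle=\sin(\beta+p-\xi(t))\ge\nu .$$
Also $\langle n,z(t)\rangle=r(t)\cos(\beta+p)$.

By (3), $\varphi$ is decreasing. If $\varphi(t_0)-\varphi(t)\ge\tau-p$, choose $s$ with $\varphi(s)-\varphi(t)=\tau-p$. Then $\langle n,z(s)\rangle=r(s)\cos(\tau+\beta)=-c\,r(s)$, and so
$$U(t,n)\le(1-c)r(s)+\nu(t-s).$$
Otherwise take $s=t_0$. The same bound then follows from $U(t,n)\le\nu t$ and the hypothesis on $t_0$. This proves (8).

For (9), use $\sigma=-\varphi$ as the independent variable. By (3),
$$\frac{d\ln r}{d\sigma}=-\tan\xi,\qquad\frac{dt}{d\sigma}=\frac r{\cos\xi}. \tag{10}$$
On $[s,t]$, both $r$ and $r/\cos\xi$ are at most $r(t)e^{\pi\varepsilon}\sqrt{1+\varepsilon^2}\le(1+4\varepsilon)r(t)$. The last inequality holds at $\varepsilon=0$ and $\varepsilon=1/10$, and between them by convexity. Moreover, $\cos(\beta+p)\ge c-\varepsilon$ and $1-c+\nu\tau=c-\Phi\le1$. Thus (8) gives
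$$B(t)/r(t)\ge c-\varepsilon-(1+4\varepsilon)(c-\Phi)\ge\Phi-5\varepsilon. \qquad∎$$

### B. The Control Law

By (3), a suitable turn rate makes $\xi$ follow any continuously differentiable function of $t$ and $r$ with the correct initial value. The nominal input $\Omega_{\rm nom}$ is computed from the robot's pose in three stages. Put $R=4r_d$.

*Stage 1 (alignment).* During $[0,t_0]$, bring $\xi$ to $0$ if $r(0)>r_d$, and to $-\tan^{-1}((R-r)/r)$ otherwise. Choose $t_0>0$ so small that
$$r(0)-2t_0>r_s,\qquad \nu t_0\le(1-c)(r(0)-t_0),$$
and, in the first case, $r(0)-t_0>r_d$.

*Stage 2 (outward spiral, only if $r(0)\le r_d$).* Hold $\tan\xi=-(R-r)/r$. By (10), $dr/d\sigma=R-r$ and $dt/d\sigma\le R$, so $r$ increases toward $R$ and $\xi$ toward $0$. Continue until $|\tan\xi|\le\Phi/10$ has held during a LoS rotation of $\pi$. Then raise $\xi$ linearly in time to $0$.

*Stage 3 (inward spiral).* With $\delta=\Phi/20$ and $w=1-r_d/r$, apply
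$$\Omega_{\rm nom}=\frac1r\Bigl(\xi-\cos\xi-\frac{\delta w}2\Bigr). \tag{11}$$

Let $t_1\in[t_0,\infty]$ be the first time from $t_0$ on at which $B\le r_s$. The controller is
$$\Omega(t)=\begin{cases}\Omega_{\rm nom}(t),&t<t_1,\\0,&t\ge t_1.\end{cases} \tag{12}$$

**Lemma 5.** *Along Stage 3, $w>0$ and $0\le\xi\le\delta w$, and $(r,\theta)\to(r_d,\pi/2)$. The function $L=\ln r-\xi$ satisfies*
$$r\dot L\le-\delta w/3. \tag{13}$$

*Proof.* The stage begins with $\xi=0$ and $w>0$. By (3) and (11),
$$r\dot\xi=\delta w/2-\xi,\qquad r\dot w=-(1-w)\sin\xi .$$
While $w>0$, we have $\dot\xi>0$ at $\xi=0$, and $r(\dot\xi-\delta\dot w)\le-\delta w/2+\delta^2w<0$ at $\xi=\delta w$. Between these boundaries, $\dot w\ge-\delta w/r_d$, so $w$ stays positive. This proves invariance.

Next, $r\dot L=\xi-\sin\xi-\delta w/2$ and $\xi-\sin\xi\le\xi^3/6\le\delta w/6$, which gives (13). Both $r$ and $w$ are nonincreasing, and $L\ge\ln r_d-\delta$. Hence (13) forces $w\to0$, and then $\xi\to0$. ∎

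**Lemma 6.** *Along the nominal path with $y=r$, we have $B(t)>r_s$ for all $t\ge t_0$. The inequality $B(t_0)>r_s$ holds for every reading.*

*Proof.* Let $[s,t]$ be the interval given by Lemma 4. There are three cases.

*Case 1: $[s,t]$ lies in Stage 3.* Here $0\le\tan\xi\le1.1\,\delta w$, so $dw/d\sigma\ge-1.1\,\delta w$. Thus $w\le e^{1.1\pi\delta}w(t)\le1.2\,w(t)$ on $[s,t]$. We can apply (9) with $\varepsilon=2\delta w(t)=\Phi w(t)/10$, and obtain
$$B(t)\ge r(t)\Phi\,\bigl(1-w(t)/2\bigr)>r(t)\Phi\,\bigl(1-w(t)\bigr)=r_d\Phi\ge r_s .$$

*Case 2: $t$ lies in the spiral part of Stage 2.* If $r(t)\le r_d$, then $|\tan\xi|\ge3$ on $[t_0,t]$, so $\dot r>\nu$ there. The vector $n=z(t)/r(t)$ is admissible in (7), and
$$B(t)\ge r(t)-\nu t\ge r(t_0)-\nu t_0>r_s .$$

If $r(t)>r_d$, it suffices to prove that $t-s\le\tau r(t)$. Indeed, $p=0$ and $r(s)\le r(t)$, so (8) then gives $B(t)\ge r(t)\Phi>r_s$.

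The variable $u=1-r/R\in(0,1)$ satisfies $du/d\sigma=-u$ and
$$\frac{dt}{d\sigma}=R\sqrt{(1-u)^2+u^2}\le R(1-u+u^2).$$
With $x=u(t)$ and $x_1=\min\{1,xe^\tau\}$, it follows that
$$\frac{t-s}R\le F(x):=\int_x^{x_1}\Bigl(\frac1u-1+u\Bigr)du .$$
For $x\le e^{-\tau}$, we use $x+x_1\le e^{-\tau}+1$ and $\tau>2$ to get
$$F(x)=\tau-x(e^\tau-1)\Bigl(1-\frac{x+x_1}2\Bigr)\le\tau-x(\cosh\tau-1)\le\tau(1-x).$$
On $[e^{-\tau},1]$, we have $F''=x^{-2}-1\ge0$, and $F(x)\le\tau(1-x)$ at both endpoints. So this inequality holds for all $x\in(0,1]$, which gives $t-s\le\tau r(t)$.

*Case 3: $t$ comes after the spiral part of Stage 2, and $s$ comes before Stage 3.* The LoS rotates by less than $\pi$ on $[s,t]$. By the construction and Lemma 5, $|\tan\xi|\le\Phi/10$ on this interval and $r(s)\ge R/1.1$. By (10), $r(t)\ge e^{-\pi/10}R/1.1>2r_d$. Now (9) gives $B(t)\ge r(t)\Phi/2>r_s$.

Finally, at $t=t_0$ these estimates use only the term $\nu t$ of $U$, which does not depend on the reading. ∎

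*Proof of Theorem 2.* It remains to show that (12) solves Problem 1. On $[0,t_0]$, the true range is at least $r(0)-2t_0>r_s$. On $[t_0,t_1)$, it is at least $B>r_s$ by Lemma 3. If $t_1$ is finite, then $B(t_0)>r_s$ and continuity give $B(t_1)=r_s$, so Lemma 3 ensures safety for all later times. Hence the controller is safe.

When $y=r$, Lemma 6 gives $t_1=\infty$. The passive run is therefore the nominal path, which converges by Lemma 5. ∎

**Remark 3.** In Stage 3, $\xi=-\sin^{-1}\dot r$, so (11) has the form $f(r,\dot r)$ used in [4], and $|\Omega|\le1.025/r_d$. Stage 1 may need a large turn rate.

Suppose now that (6) is strict. By (9), passive runs of the controller of [4] that start close enough to its stable equilibrium also keep $B>r_s$. Small sensor errors can be tolerated by (12) as well. If the error is at most $\varepsilon$, adding $\varepsilon$ to each reading restores Assumption 1 and lowers $B$ by at most $2\varepsilon$. The proof of Lemma 6 gives $\inf_{t\ge t_0}B>r_s$, so for small $\varepsilon$ the mission is not abandoned.

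## V. Robot Motion During the Approach

The controller (12) approaches along a spiral. We now show that a large LoS rotation cannot be avoided. For a passive run with $r(0)=r_0>2r_d$, let $A=\int|\dot\varphi|\,dt$, taken up to the first time at which $r=2r_d$.

**Theorem 3.** *Let Assumption 1 and (6) hold, and put $K=1+2\mu/[\nu(1-\mu)]$. Every solution of Problem 1 satisfies*
$$A\ge\frac{\ln\bigl(r_0/(2Kr_d)\bigr)}{4\ln(1/\mu)}-\frac12 .$$
*The controller (12) satisfies*
$$A\le\frac{120}{\Phi}\ln\frac{r_0}{r_d}+7 .$$
*As $\nu\uparrow\nu_*$, the coefficients of $\ln(r_0/r_d)$ in both bounds are of order $1/(\nu_*-\nu)$.*

The lower bound comes from applying the following lemma at successive scales. Note that $0<\mu<1$, because $\Phi>0$.

**Lemma 7.** *Let $D\le r_0/K$. Suppose that a passive run of a safe controller first reaches $r=D$ at time $t'$ and first reaches $r=\mu^2D$ at time $t''$. Then $\int_{t'}^{t''}|\dot\varphi|\,dt>1/2$.*

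*Proof.* Suppose not, and put $d=\mu^2D$. After a reflection, we may assume that $\chi=\varphi(t')-\varphi(t'')\in[0,1/2]$.

For $u\in[0,a]$, inequality (2) gives $\arg h(u)=\tan^{-1}(\nu u/\mu)\le u/2$. Also $(1-\mu)\chi=ac\chi\le a/2$. By the intermediate value theorem, some $u\in[0,a]$ satisfies
$$u-\arg h(u)=(1-\mu)\chi .$$
Rotate the coordinates so that $\varphi(t'')=\arg h(u)$, and put $S=d/|h(u)|$. Then
$$\varphi(t')=u+\mu\chi,\qquad z(t'')=Sh(u),\qquad S\le d/\mu=\mu D .$$

Apply Lemma 2 on $[0,t']$. This is allowed because $T\le(K-1)D\le r_0-D\le t'$. It gives a hidden motion with $H(t')=Sh(u+\mu\chi)$, and hence
$$|H(t')-z(t'')|\le S\nu\mu\chi\le\nu d\chi\le\nu(t''-t').$$
The last step uses $r\ge d$ on $[t',t'']$.

The target can thus move straight to $z(t'')$ by time $t''$, staying within $d/2$ of that point. Since $|\varphi(t)-\varphi(t'')|\le1/2$, it remains in $d\,\mathcal D_{\varphi(t)}$. By (5), the motion is hidden, which contradicts (4). ∎

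*Proof of Theorem 3.* Let $D_j=\mu^{2j}r_0/K$. Lemma 7 applies to $D=D_j$ for each $j\ge0$ with $D_{j+1}\ge2r_d$, on time intervals that do not overlap. The number of such $j$ is at least $\ln(r_0/(2Kr_d))/(2\ln(1/\mu))-1$. This gives the lower bound.

For (12), Stage 2 is absent, and Stage 1 contributes at most $t_0/(r_0-t_0)\le1$. In Stage 3, $w\ge1/2$ while $r\ge2r_d$. Thus (13) gives $|\dot\varphi|\le1/r\le-6\dot L/\delta$. Since $r(t_0)\le2r_0$, the total decrease of $L$ is at most $\ln(r_0/r_d)+\delta$. This gives the upper bound.

The last claim follows from $1-\mu=c\Phi/(1-\nu)$ and $\Phi'(\nu_*)<0$. ∎

## VI. Numerical Illustration

Evaluating (1) gives the following smallest feasible orbits.

| Speed ratio $\nu$ | 0.10 | 0.20 | 0.30 | 0.35 | $\ge\nu_*\approx0.36004$ |
|---|---|---|---|---|---|
| Smallest $r_d/r_s$ | 1.44 | 2.43 | 6.75 | 41.3 | none |

The experiments of [4] use a speed of $0.6$ m/s, with $r_d=1$ m and $r_s=0.4$ m. For these values, Problem 1 is solvable exactly for target speed bounds up to about $0.123$ m/s ($\nu\approx0.204$). Above about $0.216$ m/s, the motion in the proof of Theorem 1(c) takes the target all the way to a robot that converges to this orbit. The readings remain exactly those of a stationary target, so no monitor of the range signal can detect the approach.

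## VII. Conclusion and Further Remarks

We determined when the safe circumnavigation objective of [4] can be met against a target that moves and delays its echo. With a known initial target position, exact odometry and an unrestricted turn rate, the condition for deterministic controllers is $r_s\le r_d\Phi(\nu)$. Necessity comes from explicit hidden motions that work against every robot path. Sufficiency comes from a spiral approach and a barrier built from past readings, with straight motion as the fallback.

Several questions remain open. We require convergence only for a stationary, truthful target. The lower bound still applies if a truthful moving target must also be followed, but the exact threshold for that task may be smaller. The coefficients in Theorem 3 agree in order near $\nu_*$, but not as $\nu\to0$. Finally, our hidden motions are planar, and we do not know whether a robot moving in three dimensions can tolerate a faster target.
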